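\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Wd}{\cW^{\mathrm{dyn}}}
\newcommand{\Wf}{\cW^{\mathrm{fwd}}}
\newcommand{\Wr}{\cW^{\mathrm{rt}}}
\newcommand{\Wm}{\cW^{\mathrm{mon}}}
\newcommand{\Wp}{\cW^{\mathrm{peak}}}
\newcommand{\Ws}{\cW^{\mathrm{sup}}}

\title{The Limits of Dynamic Market Mechanisms for Wind Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what a dynamic market mechanism can achieve when a wind producer privately learns his cost over time. Agents are risk neutral, delivery takes place once, and the designer does not observe the wind. The number of reporting dates and the exogenous learning process are arbitrary, and costs may be nonlinear. Let $\Delta$ be the most that a seller facing a fixed tariff can gain by choosing his output in real time rather than day ahead. We prove that the optimal dynamic mechanism attains at most $W+\sqrt{2W\Delta}+\Delta$, where $W$ is the value of either the optimal forward or the optimal real-time mechanism. This follows from two inequalities that are simultaneously best possible, already with two dates. For linear utility and cost, and under a regularity condition, we determine the supremum of the dynamic value over all learning processes with given distributions of the forecast cost and the realized cost. Both inequalities extend to many independent sellers and a buyer with concave utility. The forward inequality also extends to correlated or monitored wind when technologies are independent, with an absolute forecast error in place of $\Delta$.
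\end{abstract}

\section{Introduction}

A wind producer does not know a day ahead what it will cost him to deliver energy. His forecast is revised many times before delivery, and the revisions are his private information. A forward market fixes the trade before any revision arrives. A real-time market waits for all of them. A dynamic mechanism signs an agreement early and adjusts it as the producer reports what he learns.

Tavafoghi and Teneketzis \cite{TT} formalize these three designs in a two-step model and rank the dynamic mechanism above the other two. An operator who considers coupling her markets also needs to know how much she stands to gain in her own system. Computing the gain runs into two obstacles. The optimal dynamic mechanism depends on the entire law of the producer's private forecasts, which she is unlikely to know. Even if she knew it, she could not tell in advance which incentive constraints bind. For this reason \cite{TT} solves the dynamic problem only for two technologies.

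We show that the gain can be bounded sharply without solving the dynamic problem and without knowing how the producer learns. The bound depends on the \emph{option value} $\Delta$ of the wind information. This is the largest amount that a seller facing a fixed tariff gains by postponing his output decision to real time. For linear costs, $\Delta$ is determined by two marginal distributions, those of the day-ahead expected cost and of the realized cost.

The argument uses only the simplest deviations. In any dynamic mechanism, the seller can fix all his reports day ahead and ignore what he learns later. Hence every final outcome of the mechanism is available to him as a forward contract, and this bounds his rent from below. We offer the same outcomes in a static market, with part of the buyer's utility returned to the seller, and show that some rate of return performs well.

\textbf{Related work:} The standard solutions of sequential screening problems \cite{CL,ES,PST} use local incentive constraints and regularity conditions. This approach often fails \cite{BL}, and \cite{ACH} instead optimizes over deterministic mechanisms. Conditions under which a static mechanism is exactly optimal are given in \cite{KS,BCW} for ex post participation constraints, and in \cite{Y} for advance selling. Approximation results are known for values that are independent over time \cite{ADH} and for renewal processes \cite{KL}. With correlated values, gaps that grow with the range of values appear in \cite{PPPR}. We are not aware of an earlier sharp bound in terms of forecast quality that covers arbitrary learning processes.

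Two papers treat the learning process as a variable. Sanguanmoo \cite{S} fixes the distribution of the final value and the initial mean, and studies the \emph{least} favorable two-period process. Heumann \cite{He} lets the principal choose the process for an initially uninformed agent under ex post participation. We study the \emph{most} favorable process when the initial mean is private and has an arbitrary distribution. Our extremal process resembles Heumann's in that low values are revealed first.

We borrow several tools. Lemma~\ref{lem-scale} is a weighted form of the price-scaling lemma of Chawla, Teng and Tzamos \cite[Lemma 3.1]{CTT}. Discounting prices to restore incentives, and matching agents to surrogates, come from reductions for approximately incentive compatible mechanisms \cite{HKM,BH,DW}. The peak distribution in Theorem~\ref{thm-marg} is Hobson's \cite{Ho}. The function $c$ in Theorem~\ref{thm-ent} also appears in a maximal inequality of Harremo\"es \cite{Ha}.

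\textbf{Contribution:} We prove two inequalities between the dynamic value, the static values and $\Delta$ (Theorem~\ref{thm-main}). They give exactly the least option value compatible with prescribed values of the three mechanisms (Theorem~\ref{thm-sharp}). For linear utility and cost, we identify the supremum of the dynamic value over all learning processes with given regular marginals (Theorem~\ref{thm-marg}). We extend the inequalities to many sellers under the conditions stated in the abstract (Theorem~\ref{thm-many}).

Two further results concern linear utility and cost and a designer who maximizes the buyer's utility. For one seller with nonnegative gains from trade, we bound the ratio of the dynamic value to the forward value by a sharp function of the relative forecast error. The ratio is below $2.23$ for log-concave predictive densities (Theorem~\ref{thm-ent}). For any number of independent sellers with nonnegative expected gains from trade, the supremum over learning processes is within a factor $e/(e-1)$ of the value of an explicit static auction, with no regularity condition (Theorem~\ref{thm-peak}).

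\textbf{Organization:} Sections \ref{sec-model}--\ref{sec-mech} set up the model, the option value and the three mechanisms. Section~\ref{sec-comp} contains the main comparison. Section~\ref{sec-rem} treats relative errors and monitoring, and Section~\ref{sec-ex} gives an example. Section~\ref{sec-many} considers many sellers, and Section~\ref{sec-con} concludes. All proofs are in Appendices A and B.

\section{Model}\label{sec-model}

A seller (he) delivers a quantity $q\in[0,\bar q]$ to a buyer (she) at date $T\ge2$. At date $1$ the seller privately learns $\tau$, which describes his technology and any day-ahead forecast. At dates $2,\dots,T$ he privately learns $\omega_2,\dots,\omega_T$. His history $\xi=(\tau,\omega_2,\dots,\omega_T)$ has an arbitrary, commonly known law on a standard Borel space. It determines his cost type $\theta=\Theta(\xi)$. The buyer's utility from energy is $V(q)$ and the seller's cost is $C(q;\theta)$. Both are risk neutral. We maintain the following assumption throughout.

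\begin{assump}\label{as}
$V$ and $C(\cdot\,;\theta)$ are continuous and vanish at $0$, $C$ is measurable, and $\E\max_q|C(q;\theta)|<\infty$.
\end{assump}

We write $\bar C(q;\tau):=\E[C(q;\theta)\mid\tau]$. An allocation may be a lottery over quantities, in which case $V$ and $C$ denote expectations. The model of \cite{TT} has $T=2$, finitely many ordered technologies, and scalar wind independent of $\tau$.

In the \emph{linear model}, $\bar q=1$, $V(q)=Pq$ and $C(q;\theta)=\theta q$. There we identify a lottery with its mean, and we write
\[
v:=P-\theta,\qquad m:=\E[v\mid\tau]
\]
for the realized and the expected gain from trade.

\section{Mechanism Design and Strategic Behavior}\label{sec-rent}

Let $q$ and $t$ be the allocation and the payment to the seller in a mechanism. Payments are integrable. The seller's revenue, the buyer's utility and the social welfare are
\[
\cR:=\E[t-C(q;\theta)],\qquad \cU:=\E[V(q)-t],\qquad \cS:=\cU+\cR .
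\]
Let $\cR_\tau$ be the seller's expected revenue given $\tau$. As in \cite{TT}, the designer maximizes $\cW:=\cU+\alpha\cR$ for a fixed $\alpha\in[0,1]$.

A \emph{menu} $A$ is a finite set of pairs $(q,t)$ that contains $(0,0)$. A seller who chooses from $A$ at date $1$ or at date $T$ earns, respectively,
\[
\Pi_1(A):=\E\max_{(q,t)\in A}\{t-\bar C(q;\tau)\},\qquad
\Pi_T(A):=\E\max_{(q,t)\in A}\{t-C(q;\theta)\}.
\]
The \emph{option value} of the wind information is
\[
\Delta:=\sup_A\{\Pi_T(A)-\Pi_1(A)\}\ge0.
\]
It involves neither the buyer nor any incentive constraint. When $C(q;\theta)=\theta q$,
\begin{equation}\label{eq-delta}
\Delta=\bar q\,\sup_z\big\{\E(z-\theta)^+-\E(z-\E[\theta\mid\tau])^+\big\}.
\end{equation}
Indeed, $\max_A\{t-\theta q\}$ is a constant plus a nonnegative combination of functions $(z-\theta)^+$ with total weight at most $\bar q$, and the menus $\{(0,0),(\bar q,z\bar q)\}$ give equality. In the linear model, (\ref{eq-delta}) reads $\Delta=\sup_z\{\E(v-z)^+-\E(m-z)^+\}$.

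\section{Market Mechanisms}\label{sec-mech}

By the revelation principle \cite{M86} it suffices to consider direct mechanisms. We describe a mechanism indirectly when this is simpler.

\subsection{Forward Mechanism}
The outcome $(q,t)$ depends only on a report of $\tau$. For every $\tau$, truthful reporting is optimal and $\cR_\tau\ge0$. The supremum of $\cW$ over these mechanisms is $\Wf$.

\subsection{Real-Time Mechanism}
The seller reports $\xi$ at date $T$. For every $\xi$, truthful reporting is optimal and gives nonnegative revenue. The supremum of $\cW$ is $\Wr$.

\subsection{Dynamic Mechanism}
The seller reports at every date, and $(q,t)$ depends on all his reports. For every $\tau$, truthful reporting is optimal among all non-anticipating reporting strategies, and $\cR_\tau\ge0$. The supremum of $\cW$ is $\Wd$. This class contains the two static classes. It also contains the forward mechanisms with penalty rate and the dynamic mechanisms with no penalty of \cite{TT}, so our upper bounds apply to those as well.

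In the linear model a posted price is optimal among static mechanisms, by the standard argument of \cite{M81}. Thus $\Wf=w(m)$ and $\Wr=w(v)$, where
\begin{equation}\label{eq-w}
w(Z):=\sup_z\big\{z\,\Pb(Z\ge z)+\alpha\,\E(Z-z)^+\big\}.
\end{equation}

\section{Comparison of Market Mechanisms}\label{sec-comp}

For $\beta\in(0,1]$ let $\ell(\beta):=\int_\beta^1\gamma^{\alpha-1}d\gamma$. This equals $(1-\beta^\alpha)/\alpha$ if $\alpha>0$ and $\ln(1/\beta)$ if $\alpha=0$. For $x\ge0$ let $c(x)$ be the root $c\ge1$ of $c-1-\ln c=x$.

\begin{theorem}\label{thm-main}
For every horizon $T$, every law of $\xi$ and every $\beta\in(0,1]$,
\begin{align}
(1-\beta)\Wd&\le \ell(\beta)\,\Wf+\Delta,\label{eq-F}\\
(1-\beta)\Wd&\le \ell(\beta)\,\Wr+\beta^\alpha\Delta.\label{eq-R}
\end{align}
In particular, let $W$ be either $\Wf$ or $\Wr$. Then $\Wd\le W c(\Delta/W)$ if $W>0$, and in all cases
\begin{equation}\label{eq-sqrt}
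\Wd\le W+\sqrt{2W\Delta}+\Delta .
\end{equation}
\end{theorem}

The bound (\ref{eq-sqrt}) holds for each static mechanism separately. If the option value is small relative to either of them, then both are nearly optimal, however many intraday reports a dynamic mechanism collects.

One might expect the better of the two static mechanisms to obey a stronger bound, or expect ordered technologies to help. The next theorem shows that neither is the case.

\begin{theorem}\label{thm-sharp}
Let $\alpha<1$, $0<f\le d$ and $\alpha d<r\le d$. Let $\Delta^*$ be the least $\Delta$ for which $(\Wd,\Wf,\Wr)=(d,f,r)$ satisfies (\ref{eq-F}) and (\ref{eq-R}) for all $\beta$. There is a sequence of linear models along which
\[
(\Wd,\Wf,\Wr,\Delta)\to(d,f,r,\Delta^*).
\]
In each of them $T=2$, the variables $\tau$ and $\omega_2$ are independent scalars, $\Theta$ is nonincreasing in both, and a single forward contract with a penalty rate is an optimal dynamic mechanism.
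\end{theorem}

In particular, the square root in (\ref{eq-sqrt}) cannot be removed. When $\Delta/W$ is small, coupling the markets can be worth far more to the designer than the wind information is worth to any price-taking seller.

We next use the two marginal distributions in full. Consider the linear model, and let $\mu$ and $\nu$ be the laws of $m$ and $v$. Let $\hat m$ and $\hat v$ be their nonincreasing, left-continuous quantile functions, and put
\[
G_\mu(x):=\int_0^x\hat m(u)\,du,\qquad G_\nu(x):=\int_0^x\hat v(u)\,du .
\]
Integrable laws $\mu,\nu$ arise from some learning process exactly when $G_\mu\le G_\nu$ and $G_\mu(1)=G_\nu(1)$ \cite{St}. Fix such a pair. Let $\Ws$ be the supremum of $\Wd$ over all horizons and all learning processes with these marginals. Define
\[
h(x):=\inf_{0\le y<x}\frac{G_\nu(x)-G_\mu(y)}{x-y},\qquad 0<x\le1 .
\]
For a uniform variable $U$, the law of $h(U)$ is the largest possible law of the maximum of a martingale that runs from $\mu$ to $\nu$ \cite{Ho}. We call it the \emph{peak distribution}; our proofs do not use this interpretation. For $x\in[0,1]$ and $\beta\in[0,1)$ let
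\[
\Phi(x,\beta):=\alpha G_\nu(x)+(1-\alpha)\frac{G_\nu(x)-G_\mu(\beta x)}{1-\beta},
\]
and, with $0\cdot h(0):=0$,
\[
\Wp:=\sup_x\inf_\beta\Phi(x,\beta)=\sup_x\{\alpha G_\nu(x)+(1-\alpha)\,x\,h(x)\}.
\]
We call $(\mu,\nu)$ \emph{regular} if $\Phi(\cdot,\beta)$ is quasi-concave for every $\beta$. Differentiating in $x$ shows that this holds if $\hat m>0$ and $\hat v(u)/\hat m(\beta u)$ is nonincreasing in $u$ for each $\beta\in(0,1)$. Pairs of lognormal laws have this property.

\begin{theorem}\label{thm-marg}
In the linear model:

(i) $\Wp\le\Ws\le\inf_\beta\max_x\Phi(x,\beta)$. The value $\Wp$ is approached with $T=3$ by a single price offered at date $2$.

(ii) If $(\mu,\nu)$ is regular, then $\Ws=\Wp$.

(iii) If $\alpha=0$ and $m\ge0$, then $\Ws\le\frac{e}{e-1}\Wp$, whether or not $(\mu,\nu)$ is regular.
\end{theorem}

For $\alpha=0$, the value $\Wp$ is what the best posted price earns against the peak distribution. So for regular marginals, no contract, however it uses penalties, lotteries or repeated reports, does better than one well-timed offer can do under the most favorable learning process.

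\section{Additional Remarks}\label{sec-rem}

\subsection{Relative Forecast Errors}
Forecast errors are often specified in proportion to the forecast. This leads to a multiplicative guarantee that does not depend on the distribution of $m$.

\begin{theorem}\label{thm-ent}
Consider the linear model with $\alpha=0$ and $v\ge0$. Let $X\ge0$ be a random variable with $\E X=1$ and $H:=\E[X\ln X]<\infty$. Suppose that $\E[\psi(v/m)\mid\tau]\le\E\psi(X)$ for all convex $\psi$ and all $\tau$ with $m>0$. Then
\[
\Wd\le c(H)\,\Wf .
\]
For every $H>0$ there is an $X$ for which this factor cannot be reduced, even if $T=3$ and $\Wf$ is replaced by $\max\{\Wf,\Wr\}$.
\end{theorem}

Suppose that $v$ has a log-concave density on $[0,\infty)$ given each $\tau$. Such a law has an increasing failure rate, so it is dominated in convex order by the exponential law with the same mean \cite{BP}. For exponential $X$ we have $H=0.4227\ldots$ and $c(H)<2.23$. Hence a day-ahead posted price earns at least $44\%$ of the dynamic optimum. The day-ahead types need not be ordered or one-dimensional.

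\subsection{Wind Monitoring}\label{sec-mon}
Suppose that the later signals $\omega$ are independent of $\tau$ and that the designer observes them. Only the constraints on $\tau$ remain. Let $\Wm$ be the resulting optimal value. Theorem~\ref{thm-main} fails for $\Wm$, because the seller can no longer secure a fixed outcome by fixing his reports.

To see this, take the linear model with $\alpha=0$. Let $\tau\in\{0,\dots,K\}$ satisfy $\Pb(\tau\ge k)=2^{-k}$. Let $\omega$ consist of independent fair signs $s_0,\dots,s_K$, and let $v=2^\tau(1+s_\tau/3)$. Then $\Wf=1$. Type $k$ contributes to $\E(v-z)^+-\E(m-z)^+$ only when $|z-2^k|<2^k/3$, and then it contributes at most $1/6$. These intervals are disjoint, so $\Delta\le1/6$ and $\Wd<2$ by (\ref{eq-sqrt}).

A monitoring designer can buy from a seller who reports $k$ exactly when $s_k=1$, at price $P$, and charge him a fee $2^k/6$. Type $\tau$ earns $2^\tau/2$ by telling the truth and $2^\tau/2-2^k/6$ by reporting $k\ne\tau$. Hence $\Wm\ge\E2^\tau/6=(K+2)/12$, which is unbounded. Theorem~\ref{thm-many}(b) below gives a bound that does hold under monitoring.

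\section{Example}\label{sec-ex}

Take the linear model with $\alpha=0$. Let $m$ be uniform on $[\frac14,\frac34]$ and $v$ uniform on $[0,1]$. Then $G_\mu(y)=\frac34y-\frac14y^2$, $G_\nu(x)=x-\frac12x^2$ and $\Delta=\frac1{16}$. The ratio $(1-u)/(\frac34-\frac12\beta u)$ decreases in $u$, so the pair is regular. The saddle point of $\Phi$ is $x=\frac34$, $\beta=1-1/\sqrt3$, and $h(\frac34)=(3+\sqrt3)/8$. This gives the following values.

\begin{center}
\begin{tabular}{|l|c|}\hline
Real-time mechanism & $0.250$\\ \hline
Forward mechanism & $0.281$\\ \hline
Supremum of $\Wd$ over learning processes (Theorem~\ref{thm-marg}) & $3(3+\sqrt3)/32\approx0.444$\\ \hline
Upper bound from $\Wr$ and $\Delta$ alone (Theorem~\ref{thm-main}) & $0.471$\\ \hline
Efficient surplus & $0.500$\\ \hline
\end{tabular}
\end{center}

Accurate forecasts leave much less room. Let $m$ be uniform on $[0,1]$ and $|v-m|\le\sigma$. Given $\tau$, the option value at $z$ is at most $(\sigma-|m-z|)^+/2$, so $\Delta\le\sigma^2/2$. Since $\Wf=1/4$, (\ref{eq-sqrt}) gives $\Wd\le(1+2\sigma+2\sigma^2)\Wf$. For $\sigma=0.02$, no dynamic mechanism improves on the forward market by more than $4.1\%$.

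\section{Extension to Many Sellers}\label{sec-many}

Let there be $N$ sellers, indexed by a superscript $n$, each satisfying Assumption~\ref{as}. The buyer's utility from energy is $V(\sum_nq^n)$, and $\cR:=\sum_n\cR^n$. As in \cite{TT}, reports are not disclosed to other sellers, and each seller's constraints hold in expectation over the others' information. Mechanisms may randomize. Let $\Delta^n$ be the option value of seller $n$, and define
\[
e^n(q):=C^n(q;\theta^n)-\bar C^n(q;\tau^n),\qquad
\Gamma^n:=\E\big[\max_qe^n(q)-\min_qe^n(q)\big].
\]
For linear costs, $\Gamma^n=\bar q\,\E\big|\theta^n-\E[\theta^n\mid\tau^n]\big|$, which is capacity times the mean absolute error of the cost forecast.

\begin{theorem}\label{thm-many}
Let $V$ be concave.

(a) If the histories $\xi^1,\dots,\xi^N$ are independent, Theorem~\ref{thm-main} holds with $\Delta=\sum_n\Delta^n$.

(b) Let $\omega$ collect the signals of all sellers after date $1$. Suppose that $\tau^1,\dots,\tau^N,\omega$ are independent; the components of $\omega$ may be arbitrarily correlated. Then $\Wd\le\Wm$, and for all $\beta\in(0,1]$,
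\[
(1-\beta)\Wm\le\ell(\beta)\,\Wf+\textstyle\sum_n\Gamma^n .
\]
\end{theorem}

Part (a) loses no factor that depends on $N$. Part (b) covers the correlated winds allowed in \cite{TT}, including mechanisms that check one seller's report against another's.

Finally, let each seller follow the linear model, and let $(q^1,\dots,q^N)$ be restricted to a closed, downward closed set $\mathcal Q\subseteq[0,1]^N$. This describes, for example, a cap on total purchases. Fix marginals $(\mu^n,\nu^n)$. Let $\Ws$ be the supremum of $\Wd$ over all independent learning processes with these marginals. Let $\Wp$ be the value of the optimal static auction in which seller $n$ privately knows his gain from trade $h^n(U^n)$, where the $U^n$ are independent and uniform.

\begin{theorem}\label{thm-peak}
If $\alpha=0$ and $m^n\ge0$ for all $n$, then $\Wp\le\Ws\le\frac e{e-1}\Wp$.
\end{theorem}

\section{Conclusion}\label{sec-con}

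The gain from coupling forward and real-time markets is limited by the option value of the wind information, and we found the exact form of this limit. With linear payoffs and regular marginals, we also found the most that any dynamic mechanism can attain under any learning process. The lower bounds use particular processes, so they describe what is possible and do not predict the gain for a given forecast model. We have not determined whether the factor $e/(e-1)$ is best possible, and we have no analogue of (\ref{eq-R}) for correlated winds.

\appendices
\section{Proofs of the Main Results}

The proofs use five lemmas, which are proved in Appendix B. For a menu $A$ and a real number $\gamma$, let
\[
A_\gamma:=\big\{\big(q,\;V(q)-\gamma(V(q)-t)\big):(q,t)\in A\big\}.
\]
In $A_\gamma$ the buyer keeps the fraction $\gamma$ of her utility from each outcome. Note that $A_1=A$.

\begin{lemma}\label{lem-menu}
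For every dynamic mechanism, $\beta\in(0,1]$ and $\epsilon>0$, there is a menu $A$ with
\[
\Pi_1(A)\le\cR,\qquad \Pi_T(A_\beta)\ge\cR+(1-\beta)\cU-\epsilon .
\]
\end{lemma}

\begin{lemma}\label{lem-scale}
Let $\phi:\mathbb R\to\mathbb R$ be convex, with $\alpha\phi(\gamma)-\gamma\phi'(\gamma)\le W$ for almost every $\gamma\in(0,1)$. Then $\phi(\beta)\le\beta^\alpha\phi(1)+\ell(\beta)W$ for all $\beta\in(0,1]$.
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-main}}]
Fix a dynamic mechanism and take $A$ from Lemma~\ref{lem-menu}. For $i\in\{1,T\}$ let $\phi_i(\gamma):=\Pi_i(A_\gamma)$. These functions are convex, and
\begin{equation}\label{eq-three}
\phi_T\le\phi_1+\Delta,\qquad \phi_1(1)\le\cR,\qquad \phi_T(\beta)\ge\cR+(1-\beta)\cU-\epsilon .
\end{equation}
Offer $A_\gamma$ at date $i$. Let $y$ be the value of $V(q)-t$ at the element of $A$ that corresponds to the seller's choice. The seller's revenue is $\phi_i(\gamma)$ and the buyer's utility is $\gamma\E y$. The same choices remain available at every other value of $\gamma$, so $-\E y$ is a subgradient of $\phi_i$ at $\gamma$. The designer therefore obtains $\alpha\phi_i(\gamma)-\gamma\phi_i'(\gamma)$ for almost every $\gamma$. This is at most $\Wf$ for $i=1$ and at most $\Wr$ for $i=T$. Lemma~\ref{lem-scale} and (\ref{eq-three}) give
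\begin{align*}
\cR+(1-\beta)\cU-\epsilon&\le\phi_1(\beta)+\Delta\le\beta^\alpha\cR+\ell(\beta)\Wf+\Delta,\\
\cR+(1-\beta)\cU-\epsilon&\le\phi_T(\beta)\le\beta^\alpha(\cR+\Delta)+\ell(\beta)\Wr .
\end{align*}
Since $\cR\ge0$ and $1-\beta^\alpha\ge\alpha(1-\beta)$, we have $(1-\beta^\alpha)\cR+(1-\beta)\cU\ge(1-\beta)\cW$. Letting $\epsilon\to0$ proves (\ref{eq-F}) and (\ref{eq-R}).

As $\ell(\beta)\le\ln(1/\beta)$, both inequalities imply $(1-\beta)\Wd\le W\ln(1/\beta)+\Delta$. If $W=0$, let $\beta\to0$. If $W>0$, take $\beta=W/\Wd$ to get $\Wd/W\le c(\Delta/W)$. Finally $c(x)\le1+\sqrt{2x}+x$, because $\ln(1+s+s^2/2)\le s$ for $s\ge0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-sharp}}]
For $0<a\le b$, let $L(a,b)$ be the law on $[a,b]$ with $\Pb(Z\ge z)=(a/z)^{1-\alpha}$ for $z\in[a,b]$. For this law the expression in (\ref{eq-w}) increases up to $a$, is constant on $[a,b]$, and vanishes above $b$. Evaluating it at $b$ and at $a$ gives
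\begin{equation}\label{eq-L1}
w(Z)=a^{1-\alpha}b^\alpha=(1-\alpha)a+\alpha\E Z .
\end{equation}
If $a=\beta d\le d\le b$, integrating the tail gives
\begin{equation}\label{eq-L2}
d-\E\min\{Z,d\}=(1-\beta)d-\beta^{1-\alpha}d\,\ell(\beta).
\end{equation}

Define $\beta_f,\beta_r\in(0,1]$ by $f=\beta_f^{1-\alpha}d$ and $r=\alpha d+(1-\alpha)\beta_rd$. Let $\tau\sim L(\beta_fd,d)$. Let $Z\sim L(\beta_rd,b)$, with $b\ge d$ chosen so that $\E Z=d$. Such a $b$ exists because the mean is continuous in $b$, is at most $d$ at $b=d$, and is unbounded. By (\ref{eq-L1}), $w(\tau)=f$ and $w(Z)=r$.

Fix $0<\eta<\beta_f$ and $P\ge b$. Let $\omega_2$ be uniform on $[0,1]$ and independent of $\tau$. If $\omega_2\le\eta$, let $v=-(d-\tau)/\eta\le0$. Otherwise let $v$ be a nondecreasing function of $\omega_2$ whose conditional law is that of $Z$. Then $\theta=P-v$ is nonincreasing in $\tau$ and $\omega_2$, and $m=\tau-\eta d>0$.

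We now compute the three values. Offer the seller $P-(1-\eta)d$ for one unit, with penalty rate $P$ for a shortfall. His revenue is $v^+-(1-\eta)d$, which has mean zero for every $\tau$. The buyer receives the whole efficient surplus, so $\Wd=(1-\eta)d$. Next, $|\Wf-f|\le\eta d$ by (\ref{eq-w}). For the real-time mechanism, thresholds $z>0$ in (\ref{eq-w}) give at best exactly $(1-\eta)r$, and thresholds $z\le0$ give at most $\alpha\E v^+\le(1-\eta)r$. So $\Wr=(1-\eta)r$.

It remains to bound $\Delta$. For $z\le0$ we have $\E(v-z)^+-\E(m-z)^+=\E(z-v)^+$, which is largest at $z=0$. For $z\ge0$ the difference is at most $\eta d+\delta(z)$, where $\delta(z):=\E(Z-z)^+-\E(\tau-z)^+$. The tails of $Z$ and $\tau$ do not cross on $(0,d)$, so $\delta$ is monotone there. It is nonincreasing above $d$. Hence $\Delta\le\eta d+\max\{\delta(0),\delta(d)\}$. By (\ref{eq-L2}) and the identity $\alpha\ell(\beta)=1-\beta^\alpha$,
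\begin{align*}
\delta(0)&=d-\E\tau=(1-\beta_f)d-\ell(\beta_f)f\le\Delta^*,\\
\delta(d)&=d-\E\min\{Z,d\}=\beta_r^{-\alpha}\big[(1-\beta_r)d-\ell(\beta_r)r\big]\le\Delta^*.
\end{align*}
Thus $\limsup\Delta\le\Delta^*$ as $\eta\to0$. Theorem~\ref{thm-main} gives $\liminf\Delta\ge\Delta^*$.
\end{proof}

For a dynamic mechanism in the linear model, write $y:=Pq-t$ for the buyer's utility from an outcome. The seller's revenue from it is $vq-y$. Define
\[
u(z):=\sup\{zq-y\},
\]
where the supremum is over $(q,y)=(0,0)$ and the outcomes of all report sequences. The seller can send any fixed report sequence or stay out, so
\begin{equation}\label{eq-u}
\cR_\tau\ge u(m).
\end{equation}
Hence $u$ is finite. It is also nonnegative and convex, with slopes in $[0,1]$.

\begin{lemma}\label{lem-pay}
For a dynamic mechanism in the linear model, let $x(s):=\Pb(q>s)$. For all $\beta\in[0,1)$,
\[
\cS\le\int_0^1G_\nu(x(s))\,ds,\qquad
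(1-\beta)\,\cU\le\int_0^1\big[G_\nu(x(s))-G_\mu(\beta x(s))\big]ds .
\]
\end{lemma}

Let $\Lambda(x):=\sup_{0<x'\le x}x'h(x')$ and $\Lambda(0):=0$. This function is bounded above, since $xh(x)\le G_\nu(x)$.

\begin{lemma}\label{lem-h}
The function $h$ is nonincreasing, and $h\ge\max\{\hat m,\hat v\}$. If $m\ge0$, then $G_\nu(x)-G_\mu(x/e)\le\Lambda(x)$ for all $x\in[0,1]$.
\end{lemma}

\begin{lemma}\label{lem-clock}
Let $1\ge x_1\ge\dots\ge x_K>0$. There is a learning process with $T=K+2$ and marginals $(\mu,\nu)$, and there are events $E_1\supseteq\dots\supseteq E_K$, with the following properties. At date $k+1$ the seller knows whether $E_k$ has occurred. His conditional expectation of $v$ at that date is at least $h(x_k)$ on $E_k$ and at most $h(x_k)$ off $E_k$. Moreover, $\Pb(E_k)=x_k$ and $\E[v\mathbf 1_{E_k}]=G_\nu(x_k)$.
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-marg}}]
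(i) Since $\cW=\alpha\cS+(1-\alpha)\cU$, Lemma~\ref{lem-pay} gives $\cW\le\int_0^1\Phi(x(s),\beta)\,ds\le\max_x\Phi(x,\beta)$. For the lower bound, use Lemma~\ref{lem-clock} with $K=1$ and $x_1=x$. At date $2$ offer to buy one unit at price $P-h(x)$. Accepting exactly on $E_1$ is optimal, and it gives $\cS=G_\nu(x)$ and $\cU=xh(x)$.

(ii) $\Phi$ is continuous. It is quasi-convex in $\beta$, because $G_\nu(x)-G_\mu(\beta x)$ is convex in $\beta$ and $1-\beta$ is positive and affine. It is quasi-concave in $x$ by regularity, and $x$ ranges over a compact interval. Sion's minimax theorem \cite{Si} shows that the two bounds in (i) coincide.

(iii) Lemmas \ref{lem-pay} and \ref{lem-h}, with $\beta=1/e$, give $(1-1/e)\,\cU\le\Lambda(1)=\Wp$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-ent}}]
Fix a dynamic mechanism and $\beta\in(0,1)$. For $z>0$ define
\[
g(z):=\frac{\beta\,\E u(zX/\beta)-u(z)}{1-\beta}.
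\]
Fix $\tau$ and let $Y:=\E[y\mid\tau]$. If $m=0$, then $v=0$ and $Y=-\cR_\tau\le0$. If $m>0$, we claim that
\begin{equation}\label{eq-Y}
Y\le g(z)\quad\text{for all }z\ge m .
\end{equation}
Put $a:=\E[vq\mid\tau]/m$, so that $ma-Y\ge u(m)$ by (\ref{eq-u}). Suppose first that $za-Y\ge u(z)$. Then
\[
u(z)+(1-\beta)Y\le\E\Big[\frac{zv}{m}q-\beta y\Bigm|\tau\Big]\le\beta\,\E\Big[u\Big(\frac{zv}{\beta m}\Big)\Bigm|\tau\Big]\le\beta\,\E u(zX/\beta),
\]
which is (\ref{eq-Y}). Suppose instead that $za-Y<u(z)$, so $z>m$. Let $s\mapsto q's-y'$ be a supporting line of $u$ at $z$. Then $q'\ge(u(z)-u(m))/(z-m)>a$. Since $mq'-y'\le u(m)\le ma-Y$, we get $y'\ge Y$. The supporting line also gives $\beta\,\E u(zX/\beta)\ge zq'-\beta y'=u(z)+(1-\beta)y'$. So $g(z)\ge y'\ge Y$, and the claim holds.

Let $\underline g(z):=\inf_{z'\ge z}g(z')^+$ for $z>0$, and $\underline g(0):=0$. This function is nondecreasing, and $\cU\le\E\underline g(m)$ by (\ref{eq-Y}). By (\ref{eq-w}), $\Pb(m\ge z)\le\Wf/z=\Wf\int_z^\infty s^{-2}ds$. Applying this to each upper level set of $\underline g$ gives
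\begin{equation}\label{eq-int}
\cU\le\Wf\int_0^\infty g(z)^+z^{-2}dz .
\end{equation}
For $z\ge0$ write $u(z)=u(0)+\int(z-p)^+\pi(dp)$, where $\pi$ is a measure on $[0,\infty)$ of mass at most one. As $u(0)\ge0$,
\[
(1-\beta)g(z)^+\le\int k_p(z)\,\pi(dp),\qquad k_p(z):=\E(zX-\beta p)^+-(z-p)^+\ge0 .
\]
We have $k_0=0$. For $b>0$, uniformly in $x\ge0$,
\[
\int_0^M(zx-b)^+z^{-2}dz=x\ln(Mx/b)-x+O(b/M).
\]
Use this with $(x,b)=(X,\beta p)$ and with $(x,b)=(1,p)$, and let $M\to\infty$. We obtain $\int_0^\infty k_p(z)z^{-2}dz=H+\ln(1/\beta)$ for $p>0$. Thus (\ref{eq-int}) gives
\[
\cU\le\Wf\,\frac{H+\ln(1/\beta)}{1-\beta}.
\]
The factor equals $c(H)$ at $\beta=1/c(H)$. If $H=0$, let $\beta\to1$.

For sharpness, let $\beta=1/c(H)$, $\lambda=1/(1-\beta)$, and $\Pb(X\ge x)=(\beta/x)^\lambda$ for $x\ge\beta$. Then $\E X=1$ and $\E[X\ln X]=\ln\beta+1/(\lambda-1)=H$. Let $\tau=m\in[1,M]$ be independent of $X$, with $\Pb(m\ge z)=1/z$ on $[1,M]$, and let $v=mX$. Then $\Wf=1$. Also $\Wr\le1$, because $\Pb(v\ge z)\le\E X/z$. At date $2$ let the seller learn whether $v\ge\beta M$. Given $m$, this event has probability $(m/M)^\lambda$, and on it his expectation of $v$ is $M$. Off it, his expectation is less than $M$. Offering the price $P-M$ at date $2$ yields
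\[
M\,\E(m/M)^\lambda=1+\frac{1-M^{1-\lambda}}{\lambda-1}\to\frac1\beta=c(H)\qquad\text{as }M\to\infty.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-many}}]
(a) Fix a dynamic mechanism, $\beta$ and $\epsilon$. In each outcome with total quantity $Q$, credit seller $n$ with the share $b^n:=q^nV(Q)/Q$, or $0$ if $Q=0$. The shares sum to $V(Q)$. Since $V$ is concave and $V(0)=0$, every set $I$ of sellers satisfies
\begin{equation}\label{eq-share}
V\Big(\sum_{n\in I}q^n\Big)\ge\sum_{n\in I}b^n .
\end{equation}
Let $\cU^n:=\E[b^n-t^n]$, so that $\sum_n\cU^n=\cU$.

\emph{Step 1: a finite list of outcomes.} Fix a seller and drop his index where this is harmless. When the others are truthful, his report sequence $\xi$ determines a lottery $\mathbf q(\xi)$ over his quantity, an expected share $b(\xi)$ and an expected payment $t(\xi)$. Partition the compact space of lotteries into finitely many Borel sets of small Wasserstein diameter. This partitions his histories, up to a null set, into cells $j\ge1$ of probability $\pi_j>0$. Let $\mathbf q_j,b_j,t_j$ be the averages over cell $j$, and let $y_j:=b_j-t_j$. Write $j(\xi)$ for the cell of $\xi$. By uniform continuity and dominated convergence, a fine enough partition satisfies
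\[
\E\big|C(\mathbf q_{j(\xi)};\theta)-C(\mathbf q(\xi);\theta)\big|\le\epsilon .
\]

Put $a^T_j:=b_j-C(\mathbf q_j;\theta)$ and $a^1_j:=b_j-\bar C(\mathbf q_j;\tau)$. Let $j=0$ stand for no trade, with $a^i_0=y_0=z_0=0$. For $i\in\{1,T\}$ define
\begin{equation}\label{eq-dual}
\phi^n_i(\gamma):=\min_{z\ge0}\Big\{\E\max_{j\ge0}(a^i_j-\gamma y_j-z_j)+\sum_{j\ge1}\pi_jz_j\Big\}.
\end{equation}
The objective is jointly convex in $(\gamma,z)$ and coercive in $z$. So the minimum exists and $\phi^n_i$ is convex. Every random index $J$ with $\Pb(J=j)\le\pi_j$ for all $j\ge1$ satisfies
\begin{equation}\label{eq-weak}
\phi^n_i(\gamma)\ge\E[a^i_J-\gamma y_J]\qquad\text{for all }\gamma .
\end{equation}

\emph{Step 2: the analogue of (\ref{eq-three}).} For each $z$, the expectation in (\ref{eq-dual}) is $\Pi_i$ of a menu that does not depend on $i$. Hence $\phi^n_T\le\phi^n_1+\Delta^n$. By independence, $a^1_j-y_j$ is what the seller earns by reporting a random history from cell $j$, regardless of what he learns. So it is at most $\cR^n_\tau$, and $z=0$ gives $\phi^n_1(1)\le\cR^n$. Taking $J=j(\xi)$ in (\ref{eq-weak}) gives $\phi^n_T(\beta)\ge\cR^n+(1-\beta)\cU^n-\epsilon$. Thus $\phi_i:=\sum_n\phi^n_i$ satisfies (\ref{eq-three}), with $N\epsilon$ in place of $\epsilon$.

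\emph{Step 3: a static mechanism for each $\gamma$.} Let $z$ attain the minimum in (\ref{eq-dual}). The subdifferential of an expectation of finite convex functions consists of the expectations of measurable selections from their subdifferentials \cite{RW}. Hence the optimality condition for $z$ provides a possibly randomized maximizer $J$ of $a^i_j-\gamma y_j-z_j$ such that $\Pb(J=j)\le\pi_j$ for $j\ge1$, with equality if $z_j>0$. For this $J$, (\ref{eq-weak}) is an equality at $\gamma$. So $-\E y_J$ is a subgradient of $\phi^n_i$ at $\gamma$.

At date $i$, ask each seller to name an index. If he names $j\ge1$, draw a surrogate history from cell $j$ and pay him $b_j-\gamma y_j-z_j$. If he names $0$, he does not trade, and his surrogate is drawn from cell $j$ with probability proportional to $\pi_j-\Pb(J=j)$ (arbitrarily if these all vanish). Apply the original allocation rule to the surrogates. Each seller who named some $j\ge1$ delivers his surrogate's quantity.

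If all sellers follow their rules $J$, the surrogates are independent and have the original laws. A seller who names $j$ then faces the lottery $\mathbf q_j$ and earns $a^i_j-\gamma y_j-z_j$. So $J$ is a best response and gives nonnegative revenue. His expected revenue is $\phi^n_i(\gamma)-\E z_J$. By (\ref{eq-share}), the buyer's utility is at least $\sum_n\E[\gamma y_J+z_J]$. As $\alpha\le1$ and $z\ge0$, the designer obtains at least $\alpha\phi_i(\gamma)-\gamma\phi_i'(\gamma)$ for almost every $\gamma$. The proof now ends as that of Theorem~\ref{thm-main}.

(b) Misreporting $\tau^n$ and then reporting the later signals truthfully is a feasible strategy in a dynamic mechanism. Hence $\Wd\le\Wm$.

Fix a mechanism with monitoring. Repeat Steps 1 and 3 for $i=1$, with $\tau$ in place of $\xi$ and $\bar C$ in place of $C$. Now $\mathbf q(\tau)$, $b(\tau)$ and $t(\tau)$ also average over $\omega$, and the forward mechanism uses an independent simulated copy of $\omega$. In the monitored mechanism, type $\tau$ who reports $\tau'$ earns
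\[
t(\tau')-\bar C(\mathbf q(\tau');\tau)-\E[e^n(q^n)\mid\tau].
\]
The last expectation lies between $\E[\min_qe^n\mid\tau]\le0$ and $\E[\max_qe^n\mid\tau]\ge0$. Therefore
\[
\phi^n_1(1)\le\cR^n+\E\max_qe^n,\qquad
\phi^n_1(\beta)\ge\cR^n+(1-\beta)\cU^n+\E\min_qe^n-\epsilon .
\]
Summing over $n$ and applying Lemma~\ref{lem-scale} gives
\[
(1-\beta^\alpha)\cR+(1-\beta)\cU\le\ell(\beta)\Wf+\textstyle\sum_n\Gamma^n+N\epsilon .
\]
The left side is at least $(1-\beta)\cW$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-peak}}]
Consider any independent random elements $\zeta^1,\dots,\zeta^N$ and any randomized rule that maps them into $\mathcal Q$. Let $Q^n:=\E[q^n\mid\zeta^n]$. Let $B$ be the supremum, over all such choices, of
\[
\sum_n\int_0^1\Lambda^n\big(\Pb(Q^n>s)\big)\,ds .
\]
We show that $(1-1/e)\Ws\le B$, that $\Wp\le B$, and that $B\le\min\{\Wp,\Ws\}$. These three facts imply the theorem.

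First, in a dynamic mechanism each seller faces a one-seller mechanism, given by his expected quantity and payment. Applying Lemmas \ref{lem-pay} and \ref{lem-h} to each seller with $\beta=1/e$ gives $(1-1/e)\Ws\le B$.

Second, consider a static auction for the peak distributions. Let $p^n(s)$ be the infimum of the values of seller $n$ whose expected quantity exceeds $s$, and let $x^n(s):=\Pb(Q^n>s)$. By Myerson's payment formula \cite{M81}, the buyer's utility from this seller is at most $\int p^n(s)x^n(s)\,ds$, taken over the levels with $x^n(s)>0$. We have $\Pb(h^n(U^n)\ge p^n(s))\ge x^n(s)$, so $p^n(s)\le h^n(x')$ for all $x'<x^n(s)$. Thus $p^n(s)x^n(s)\le\Lambda^n(x^n(s))$, and $\Wp\le B$.

Third, fix a rule as in the definition of $B$, an integer $M$ and $\epsilon>0$. For each seller let $a_k:=\Pb(Q>k/M)$, and let $k=1,\dots,K$ be the positive indices with $a_k>0$. Choose $x_1\ge\dots\ge x_K>0$ with
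\[
x_k\le a_k,\qquad x_kh(x_k)\ge\Lambda(a_k)-\epsilon .
\]
This can be done inductively: keep $x_{k+1}=x_k$ if $x_k\le a_{k+1}$, and otherwise take a near-maximizer in $(0,a_{k+1}]$. Offer to buy $K$ blocks of expected size $1/M$, block $k$ at unit price $P-h(x_k)$. In the static problem it is optimal to accept block $k$ exactly when $U\le x_k$. In the dynamic problem, use the process of Lemma~\ref{lem-clock} and offer block $k$ only at date $k+1$. It is then optimal to accept it exactly on $E_k$. Dates without new information can be added to equalize the sellers' horizons.

In both cases the number $\kappa$ of accepted blocks satisfies $\Pb(\kappa\ge k)=x_k\le\Pb(Q>k/M)$. So the designer can draw $\zeta$ given $\kappa$ in such a way that $\zeta$ has its original law and $Q(\zeta)\ge\kappa/M$. Because $a_K>0$, this inequality can also be met for values of $\kappa$ that have probability zero. She applies the rule to the draws and multiplies each seller's quantity by $\kappa/(MQ(\zeta))\le1$, or by $0$ if $\kappa=0$. The result lies in $\mathcal Q$, and each seller's expected quantity is $\kappa/M$, as promised. The buyer's utility is
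\[
\sum_n\frac1M\sum_kx^n_kh^n(x^n_k)\ge\sum_n\frac1M\sum_{k=1}^M\Lambda^n\big(\Pb(Q^n>k/M)\big)-N\epsilon .
\]
The sums on the right are Riemann sums of bounded monotone functions. Letting $M\to\infty$ and $\epsilon\to0$ gives $B\le\min\{\Wp,\Ws\}$.
\end{proof}

\section{Proofs of the Lemmas}

\begin{proof}[\textbf{Proof of Lemma \ref{lem-menu}}]
Let $O$ consist of $(0,0)$ and the outcomes $(q,t)$ of all report sequences. With the weak topology on lotteries, $O$ is a separable metric space. Take a dense sequence in $O$ that starts with $(0,0)$, and let $A^k$ be the set of its first $k$ terms. The seller can send any fixed report sequence or stay out. So $t-\bar C(q;\tau)\le\cR_\tau$ on $O$, and $\Pi_1(A^k)\le\cR$.

For fixed $\theta$, the function $t-C(q;\theta)+(1-\beta)(V(q)-t)$ is continuous on $O$. Its maximum over $A^k$ is nonnegative and increases to its supremum over $O$. That supremum is at least the value at the truthful outcome, whose expectation is $\cR+(1-\beta)\cU$. By monotone convergence, $A=A^k$ has both properties for large $k$.
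\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem-scale}}]
The function $\gamma^{-\alpha}\phi(\gamma)$ is absolutely continuous on $[\beta,1]$, and its derivative is at least $-W\gamma^{-\alpha-1}$ almost everywhere. Integrate over $[\beta,1]$, multiply by $\beta^\alpha$, and use $\beta^\alpha\int_\beta^1\gamma^{-\alpha-1}d\gamma=\ell(\beta)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem-pay}}]
The integral of $v$ over an event of probability $x$ is at most $G_\nu(x)$. Since $\cS=\int_0^1\E[v\mathbf 1_{q>s}]\,ds$, the first inequality follows. For $\beta=0$ the second follows from $\cU\le\cS$.

Let $\beta>0$. After enlarging the probability space, $q$ is a nonincreasing function of a uniform variable $U$. By (\ref{eq-u}), the nonnegativity of $u$, and its definition,
\[
\cR\ge\int_0^\beta u(\hat m(s))\,ds=\beta\,\E u(\hat m(\beta U))\ge\beta\,\E[\hat m(\beta U)q-y]=\int_0^1G_\mu(\beta x(s))\,ds-\beta\,\cU .
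\]
The last step uses that $\{q>s\}=\{U<x(s)\}$ up to a null set. Substituting $\cR=\cS-\cU$ and the bound on $\cS$ gives the second inequality.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem-h}}]
Write $\sigma(x,y):=(G_\nu(x)-G_\mu(y))/(x-y)$ for $y<x$. Since $G_\mu\le G_\nu$, this is at least the average of $\hat m$ over $[y,x]$ and at least the average of $\hat v$ over $[y,x]$. Hence $h\ge\max\{\hat m,\hat v\}$. For $y<x'<x$, the number $\sigma(x,y)$ is a weighted mean of $\sigma(x',y)$ and the average of $\hat v$ over $[x',x]$. The latter is at most $\sigma(x',y)$. So $\sigma(x,y)\le\sigma(x',y)$, and $h(x)\le h(x')$.

Now let $m\ge0$ and $x>0$. Then $\Lambda(x)\ge0$, and $\hat m(u)\le h(u)\le\Lambda(x)/u$ for $u\le x$. Given $\epsilon>0$, choose $s\in[0,1)$ with
\[
G_\nu(x)-G_\mu(sx)\le(1-s)\,xh(x)+\epsilon\le(1-s)\Lambda(x)+\epsilon .
\]
If $s\le1/e$, then $G_\mu(sx)-G_\mu(x/e)\le0$. If $s>1/e$, then $G_\mu(sx)-G_\mu(x/e)\le(1+\ln s)\Lambda(x)\le s\Lambda(x)$. In both cases, adding gives $G_\nu(x)-G_\mu(x/e)\le\Lambda(x)+\epsilon$.
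\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem-clock}}]
Put $x_0:=1$, $G_0:=G_\mu$ and $G_{K+1}:=G_\nu$. For $1\le k\le K$, let $G_k$ be the least concave majorant of the function that equals $G_\mu$ on $[0,x_k)$ and $G_\nu$ on $[x_k,1]$. Then $G_0\le G_1\le\dots\le G_{K+1}$, so all these functions are continuous and vanish at $0$. Also $G_k=G_{k+1}=G_\nu$ on $[x_k,1]$ for $0\le k\le K$. Let $g_k$ be the derivative of $G_k$.

For $1\le k\le K$, consider the line through $(x_k,G_\nu(x_k))$ with slope $h(x_k)$. It lies above $G_\mu$ on $[0,x_k)$ by the definition of $h$. It lies above $G_\nu$ on $[x_k,1]$ because $h\ge\hat v$. So it supports $G_k$ at $x_k$, and
\begin{equation}\label{eq-g}
g_k\ge h(x_k)\ \text{ on }(0,x_k),\qquad g_k\le h(x_k)\ \text{ on }(x_k,1).
\end{equation}

We use Strassen's theorem \cite{St} in the following form. Let $g,\tilde g$ be nonincreasing and integrable on $(0,a)$, with $\int_0^yg\le\int_0^y\tilde g$ for all $y\le a$ and equality at $y=a$. Then there are $U,\tilde U$, each uniform on $(0,a)$, with $\E[\tilde g(\tilde U)\mid U]=g(U)$.

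Define a Markov chain as follows. Let $U_0$ be uniform on $(0,1)$. For $0\le k\le K$, if $U_k>x_k$, put $U_{k+1}=U_k$. Otherwise draw $U_{k+1}$ from the coupling of $g_k$ and $g_{k+1}$ on $(0,x_k)$. Each $U_k$ is uniform, and $g_k(U_k)$ is a martingale. Let the seller learn $U_k$ at date $k+1$, and let $v:=\hat v(U_{K+1})$. Then $v\sim\nu$ and $m=\hat m(U_0)\sim\mu$. His expectation of $v$ at date $k+1$ is $g_k(U_k)$.

Let $E_k:=\{U_k\le x_k\}$. From $U_k$ on, the chain never crosses $x_k$, so $E_k=\{U_{K+1}\le x_k\}$. Hence the events are nested, $\Pb(E_k)=x_k$ and $\E[v\mathbf 1_{E_k}]=G_\nu(x_k)$. The claim about the seller's expectations is (\ref{eq-g}).
\end{proof}

\end{document}
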